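# Exact or Consistent? Two Width Thresholds Govern Cross-Embodiment In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-embodiment in-context learning (ICL), a learner predicts its own response from demonstrations by an agent that responds differently. Recent work determines the smallest representation width $m_1$ at which linear attention does this exactly from infinitely many demonstrations. We determine the optimal risk of that model at every width, together with its sharp asymptotics for $n$ demonstrations. There are three main results. **(i)** Vanishing risk requires only a second width $m_0\le m_1$, which can be as small as $m_1/2$. **(ii)** With label noise, the optimal excess risk has order $1$ below $m_0$, order $n^{-1/2}$ for $m_0\le m<m_1$, and order $n^{-1}$ from $m_1$ on. We find the leading constant in each range and also solve the noiseless case. **(iii)** For Gaussian tasks and noise, both thresholds persist for linear attention of arbitrary depth and for every decoder of the token Gram matrix. Such decoders improve the exponent in exactly one case, where it becomes $3/5$.

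## 1 Introduction

A robot that watches a person push an object must turn the observed response into a prediction of its own. Anonymous (2026) model this with a hidden task vector $\beta$ and two feature maps: the demonstrator responds with $\beta^\top f(x)$ and the learner with $\beta^\top g(x)$. The predictor consists of a learned $m$-dimensional representation $h$ and a linear attention matrix $W$. Their Proposition 1 characterizes when its infinite-context loss can equal zero. The required width grows as the two feature maps become less correlated.

That criterion leaves open how well a narrower model can do. Let $f$ and $g$ be orthonormal scalar features, so that exact prediction requires width two. The width-one model $h=g+\epsilon f$, $W=1/\epsilon$ has infinite-context prediction $\beta(g+\epsilon f)$, and its loss tends to zero with $\epsilon$. The price appears only at finite context, where the variance has order $1/(n\epsilon^2)$. Balancing it against the squared bias $\epsilon^2$ gives risk of order $n^{-1/2}$.

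We determine when a coordinate can be shared in this way and exactly what sharing costs. **(i) Consistency has its own threshold.** Theorem 1 gives the optimal infinite-context risk for arbitrary square-integrable $f,g$ and every width. **(ii) The exact-prediction threshold controls the rate.** Theorem 2 shows that, with label noise, every width between the thresholds has rate $n^{-1/2}$. The constant is an explicit pairing of two spectra. **(iii) Depth cannot replace width.** Theorem 3 determines the rate at every width for a class containing linear-attention networks of all depths.

## 2 Related Work

**Realizability with Learned Features.** Kim & Suzuki (2024) introduced the population model and proved that, for $f=g$, zero loss is attainable precisely for Barron features. The closest work is Anonymous (2026). The heterogeneous model, the accessible subspace and the width $m_1$ are theirs. Table 1 compares the statements.

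Table 1: **Scope of realizability results for this model.**

| Result | $f\ne g$ | Optimal risk at every width | Sharp rates in $n$ | Arbitrary depth |
|---|---|---|---|---|
| Kim & Suzuki (2024) | ✗ | ✗ | ✗ | ✗ |
| Anonymous (2026) | ✓ | ✗ | ✗ | ✗ |
| Theorems 1–3 | ✓ | ✓ | ✓ | ✓ |

**Learning Curves for Attention.** Zhang et al. (2024) and Mahankali et al. (2024) identify optimal one-layer predictors for regression. Later analyses treat high-dimensional limits (Lu et al., 2025), depth and width scaling (Bordelon et al., 2026), nonlinear targets (Gu et al., 2026; Letey et al., 2026), and multimodal inputs (Barnfield et al., 2026). In those settings the demonstrations and the query share a response law. Our intermediate range is empty when $f=g$.

**Unattained Optima and Factorizations.** The gap between $m_0$ and $m_1$ is analogous to the gap between border rank and rank of tensors (de Silva & Lim, 2008). In contrast, the function class of one linear attention layer on fixed tokens is closed (Henry et al., 2024). Our construction resembles feature superposition (Elhage et al., 2022), and its variance resembles that of a weak instrument (Staiger & Stock, 1997). Lemma 2 is the weighted nuclear norm inequality of Iglesias et al. (2020). Lemma 3 uses the classical two-point method of Le Cam.

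## 3 Representation Width in Cross-Embodiment ICL

### 3.1 From Infinite to Finite Context

Let $\mathcal B$ be the bias-free Barron space. It consists of the functions $\int c\,\mathrm{ReLU}(w^\top x)\,d\mu(c,w)$, where $\mu$ is a probability measure with $\int|c|\|w\|\,d\mu<\infty$. It is a linear space, and each member is bounded by a multiple of $\|x\|$. Functions that agree almost surely are identified.

> **Assumptions**
>
> **Tasks and responses.** Inputs have law $\mathbb P$ on $\mathbb R^d$. The maps $f,g$ take values in $\mathbb R^k$, and $x,f,g$ are square integrable. The task satisfies $\mathbb E[\beta\beta^\top]=I_k$. The responses are
> $$y_i=\beta^\top f(x_i)+\xi_i,\qquad y_q=\beta^\top g(x_q).$$
> **Sampling.** The task, the inputs $x_1,\dots,x_n,x_q$, and the noise variables are independent. The $\xi_i$ are identically distributed and centered, with variance $\eta^2\ge0$.
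>
> **Learner.** For $h\in\mathcal B^m$ and $W\in\mathbb R^{m\times m}$, the prediction is $\widehat y=\frac1n\sum_i y_i\,h(x_i)^\top Wh(x_q)$.

The finite- and infinite-context risks are
$$\mathcal L_n(h,W)=\tfrac12\mathbb E(\widehat y-y_q)^2,\qquad 
\mathcal L_\infty(h,W)=\tfrac12\mathbb E\big\|g-\mathbb E[fh^\top]Wh\big\|^2 .$$
Write $\mathcal L_n^\star(m)$ and $\mathcal L_\infty^\star(m)$ for their infima over $h$ and $W$. In particular, the representation may depend on $n$.

### 3.2 Task Information and Two Widths

Let $\mathcal H$ be the closure of $\mathcal B$ in $L^2(\mathbb P)$, and let $\Pi$ project each coordinate onto $\mathcal H$. We write $P_X$ for the orthogonal projector onto $X$, $\mathcal R$ for column space, and $\dagger$ for the pseudoinverse. The accessible task directions form the subspace $D=\{\mathbb E[f\phi]:\phi\in\mathcal B\}$. Define
$$\bar g=P_D\Pi g,\qquad \mathcal L_{\rm irr}=\tfrac12\mathbb E\|g-\bar g\|^2,$$
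$$\Sigma=\mathbb E[\Pi f\,(\Pi f)^\top],\qquad K=\mathbb E[\bar g\bar g^\top],\qquad C=\mathbb E[f\bar g^\top].$$
Put $V=\mathcal R(K)$, $M=\mathcal R(C)$, $r=\dim V$ and $a=\dim(V\cap M)$. We exclude the trivial case $r=0$. The two widths are
$$m_0=\dim(V+M),\qquad m_1=2r-a. \tag{1}$$
They satisfy $r\le m_0\le m_1\le2r$, and their difference is $\nu=r-\operatorname{rank}C$.

In this notation, Proposition 1 of Anonymous (2026) says that $\mathcal L_\infty=0$ is attained if and only if $g=\bar g\in\mathcal B^k$ and $m\ge m_1$. Our proofs do not use that result.

### 3.3 Theoretical Analysis

**Theorem 1 (Optimal population risk).** *For every $m$,*
$$\mathcal L_\infty^\star(m)=\mathcal L_{\rm irr}+\tfrac12\min_Q\operatorname{tr}\big[QK+(I-Q)C^\top(Q\Sigma Q)^\dagger C\big], \tag{2}$$
*where $Q$ ranges over orthogonal projectors onto subspaces of $D$ of dimension $(\dim D-m)_+$. Let $\sigma_-$ and $\sigma_+$ be the smallest and largest positive eigenvalues of $\Sigma$, and let $\lambda_j$ denote the $j$th largest eigenvalue. Then*
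$$\tfrac14\sum_{j>m}\lambda_j\Big(K+\frac{CC^\top}{\sigma_+}\Big)\le \mathcal L_\infty^\star(m)-\mathcal L_{\rm irr}\le\tfrac12\sum_{j>m}\lambda_j\Big(K+\frac{CC^\top}{\sigma_-}\Big). \tag{3}$$
*In particular, $\mathcal L_\infty^\star(m)=\mathcal L_{\rm irr}$ if and only if $m\ge m_0$.*

When $K$ is invertible, $m_0=k$. Correlation between demonstrator and learner then has no effect on the width needed for vanishing excess risk.

The finite-context constants involve three spectra. Put $\rho(x)=\|f(x)\|^2+\eta^2$.

- **Missing signals.** Let $b_1^2\le\dots\le b_{r-a}^2$ be the positive eigenvalues of the form $\beta^\top K\beta$ relative to $\beta^\top\Sigma\beta$ on $N=D\cap M^\perp$. Tasks in $N$ produce demonstrator responses that are uncorrelated with $\bar g$.
- **Carriers.** Let $\kappa_1^2\le\dots\le\kappa_\nu^2$ be the eigenvalues of $\mathbb E[\rho\,\bar g\bar g^\top]$ compressed to $V\cap\ker C$. These directions give learner features that are uncorrelated with $f$. Let $t$ count the zero eigenvalues. We take all $b_j,\kappa_j\ge0$.
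- **Variance penalties.** For $\gamma\in D$ and $\gamma\in M$, respectively, define the quadratic forms
$$v(\gamma)=\inf\{\mathbb E[\rho\psi^2]:\psi\in\mathcal B,\ \mathbb E[f\psi]=\gamma\},\qquad v_0(\gamma)=\min_{C\beta=\gamma}\mathbb E[\rho(\beta^\top\bar g)^2].$$
Let $\omega_1\le\dots\le\omega_a$ be the eigenvalues of $v_0-v$ relative to $\gamma^\top K^\dagger\gamma$ on $V\cap M$.

**Theorem 2 (Sharp finite-context risk).** *Assume $\mathbb E[\|f\|^2\|x\|^2]<\infty$. Assume also that $g\in\mathcal B^k$ or that $f$ is bounded. The following limits hold as $n\to\infty$.*

*(a) If $m<m_0$, then $\mathcal L_n^\star(m)\to\mathcal L_\infty^\star(m)>\mathcal L_{\rm irr}$.*

*(b) If $m_0\le m<m_1-t$ and $p=m_1-m$, then*
$$\sqrt n\,\big(\mathcal L_n^\star(m)-\mathcal L_{\rm irr}\big)\longrightarrow\sum_{j=1}^{p}b_j\,\kappa_{p+1-j}>0. \tag{4}$$

*(c) If $m\ge m_1-t$ and $\ell=(2r-m-t)_+$, then*
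$$n\big(\mathcal L_n^\star(m)-\mathcal L_{\rm irr}\big)\longrightarrow\tfrac12\mathbb E\big[v(\bar g)-\|\bar g\|^2\big]+\tfrac12\sum_{j=1}^{\ell}\omega_j. \tag{5}$$

*If $\eta>0$, then $t=0$ and the limit in (5) is positive.*

Equation (4) describes an optimal representation. The missing signals with the largest $b_j$ receive their own coordinates. The remaining $p$ signals are added, with amplitude of order $n^{-1/4}$, to the $p$ carriers of least variance. The costliest of these signals uses the quietest carrier. A carrier with $\kappa_j=0$ costs nothing, which explains the shift by $t$ in the noiseless case.

To test whether the slow rate comes from using only one layer, let $\widehat\Gamma=\frac1n\sum_i e_ie_i^\top$, where $e_i=(h(x_i),y_i)$. A *Gram decoder* predicts
$$\widehat y=\pi(x_1,\dots,x_n,\widehat\Gamma)^\top h(x_q),$$
where $\pi$ is any measurable function. Let $\mathcal L_n^{\rm Gram}(m)$ be the infimum of the risk over $\pi$ and $h\in\mathcal B^m$.

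This class contains ridge regression and least squares on $h$. It also contains linear-attention networks of any depth and any number of heads, with query token $(h(x_q),0)$, a linear readout, and every token attending to the $n$ demonstrations. Indeed, each such layer multiplies all tokens by one matrix that depends only on the current Gram matrix. By induction, the composite matrix depends only on $\widehat\Gamma$ (compare Vladymyrov et al., 2024).

**Theorem 3 (Arbitrary Gram decoders).** *Assume $f,g\in\mathcal B^k$, $\mathbb E\|x\|^8<\infty$, $\beta\sim\mathcal N(0,I_k)$, and $\xi_i\sim\mathcal N(0,\eta^2)$ with $\eta>0$. As $n\to\infty$,*
$$\mathcal L_n^{\rm Gram}(m)-\mathcal L_{\rm irr}\asymp
\begin{cases}
1,& m<m_0,\\
n^{-3/5},& m=m_1-1\ge m_0=\dim D,\\
n^{-1/2},&\text{all other }m_0\le m<m_1,\\
n^{-1},& m\ge m_1.
\end{cases}$$

In the exceptional case only one task coordinate is missing. The statistic $\frac1n\sum_i y_i^2$ reveals its magnitude, so the carrier needs to transmit only its sign. Appendix A contains the proofs.

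## 4 Examples

We revisit the examples in Appendix C.3 of Anonymous (2026). The input is uniform on the standard basis of $\mathbb R^4$, and the functions $\phi_j=2\,\mathrm{ReLU}(x_j)$ are orthonormal. Take $g=(\phi_1,\phi_2)$. In each row of Table 2, $\mathcal L_{\rm irr}=0$ and $v(\gamma)=(4+\eta^2)\|\gamma\|^2$. Wherever they are defined, $b_j=1$, $\kappa_j=\eta$ and $\omega_j=0$.

Table 2: **Leading term of $\mathcal L_n^\star(m)$ for $\eta>0$.**

| $f$ | $m_0$ | $m_1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|---|
| $(\phi_1,\phi_2)$ | 2 | 2 | $(3+\eta^2)/n$ | $(3+\eta^2)/n$ | $(3+\eta^2)/n$ |
| $(\phi_1,\phi_3)$ | 2 | 3 | $\eta/\sqrt n$ | $(3+\eta^2)/n$ | $(3+\eta^2)/n$ |
| $(\phi_3,\phi_4)$ | 2 | 4 | $2\eta/\sqrt n$ | $\eta/\sqrt n$ | $(3+\eta^2)/n$ |

**Q1: Does mismatch always cost accuracy?** No. For $\eta=0$, every entry of Table 2 becomes $3/n$, including those at widths where exact prediction is impossible.

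**Q2: Does a stronger decoder help?** Consider the last row with Gaussian tasks and noise. The best Gram decoder still has rate $n^{-1/2}$ at width two. At width three its rate is $n^{-3/5}$.

**Q3: Does the learner rank always suffice?** No. For $g=(\phi_1,0)$ and $f=(\phi_2,\phi_1)$, we have $r=1$ and $m_0=2$. Equation (2) gives $\mathcal L_\infty^\star(1)=\frac12\min_{0\le s\le1}(1-s+s^2)=3/8$.

## 5 Conclusion

The width $m_0$ decides whether the excess risk can vanish. With label noise, the width $m_1$ decides whether it vanishes at the parametric rate. Between them, one attention layer needs order $\varepsilon^{-2}$ demonstrations to reach excess risk $\varepsilon$, compared with order $\varepsilon^{-1}$ from $m_1$ on.

The results concern optimal parameters for a fixed problem as $n$ grows. They do not address training dynamics, softmax attention, or nonlinear layers applied to the query after $h$. The rate $n^{-3/5}$ is attained by an explicit Gram decoder; we do not show that a fixed-depth attention network attains it.

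## Reproducibility Statement

The paper reports no experiments. The values in Section 4 follow by substitution into Theorems 1–3.

## AI Use Statement

An AI system derived the results and wrote the text.

## A Definitions and Proofs

### A.1 Operator Model and Conventions

**Notation.** For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ is the operator norm. Put $\|\phi\|_\rho^2=\mathbb E[\rho\phi^2]$. For an operator $Y$ whose values are functions, $\|Y\|_\rho^2$ is the sum of $\|Ye\|_\rho^2$ over an orthonormal basis of its domain.

**Response operators.** Define $F,G:D\to\mathcal H$ by $F\beta=\beta^\top\Pi f$ and $G\beta=\beta^\top\bar g$. Then $F^*\phi=\mathbb E[f\phi]$ for $\phi\in\mathcal H$, and on $D$ we have
$$F^*F=\Sigma,\qquad G^*G=K,\qquad F^*G=C.$$
Let $U=GD$. It has dimension $r$, the map $G^*:U\to V$ is bijective, and $F^*U=M$.

Since $F^*\mathcal B=D$, the map $F$ is injective and there is a linear $\Phi:D\to\mathcal B$ with $F^*\Phi=I$. If $\phi'\in\mathcal B$ approximates $\phi\in\mathcal H$, so does $\phi'+\Phi F^*(\phi-\phi')$. Thus
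$$\text{every }\phi\in\mathcal H\text{ is a limit of elements of }\mathcal B\text{ with the same image under }F^*. \tag{6}$$

**Models.** A pair $(h,W)$ determines the space $S=\operatorname{span}\{h_1,\dots,h_m\}$ and the operator $T\phi=\mathbb E[\phi h]^\top Wh$ on $\mathcal H$. They satisfy
$$S\subseteq\mathcal B,\qquad\dim S\le m,\qquad T=P_STP_S.$$
Every such pair $(S,T)$ arises: take $h$ to be an orthonormal basis of $S$, padded with zeros. We call $(S,T)$ a *model*.

**Lemma 1 (Bias and variance).** *Every model satisfies $2(\mathcal L_\infty-\mathcal L_{\rm irr})=\|G-TF\|^2$ and*
$$\mathcal E:=2(\mathcal L_n-\mathcal L_{\rm irr})=\|G-TF\|^2+\frac1n\big(\|T^*\|_\rho^2-\|TF\|^2\big). \tag{7}$$
*The last term is nonnegative.*

*Proof.* The function $\bar g$ is the orthogonal projection of $g$ onto the $D$-valued functions with coordinates in $\mathcal H$. That space contains $\mathbb E[fh^\top]Wh$, so Pythagoras gives the first identity.

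As a function of $x_q$, the prediction has coefficient $\frac1n\sum_i y_i(T^*e)(x_i)$ along a unit vector $e\in S$. Its conditional mean given $\beta$ is $\beta^\top F^*T^*e$. Its conditional variance, averaged over $\beta$, is $\frac1n(\|T^*e\|_\rho^2-\|F^*T^*e\|^2)$. Summing over an orthonormal basis of $S$ gives (7). ∎

### A.2 Proof of Theorem 1

For an admissible $Q$, put $X=(I-Q)D$, and let $P'$ project onto $FQD$. Then $\dim X\le m$ and $P'=F(Q\Sigma Q)^\dagger F^*$. Consider the linear space
$$\mathcal T_Q=\{G':D\to\mathcal H\ :\ G'Q=0,\ P'G'=0\}.$$
The projection of $G$ onto $\mathcal T_Q$ is $(I-P')G(I-Q)$. Hence
$$\operatorname{dist}(G,\mathcal T_Q)^2=\|GQ\|^2+\|P'G(I-Q)\|^2, \tag{8}$$
which is the trace in (2). It is continuous in $Q$ because $F$ is injective, so its minimum exists.

**Lower bound.** For any model, $\dim F^*S\le m$. Choose an admissible $Q$ whose range is orthogonal to $F^*S$. Then $FQD\perp S$, so $TF\in\mathcal T_Q$.

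**Upper bound.** We show that every $G'\in\mathcal T_Q$ is a limit of operators $TF$. The condition $P'G'=0$ means that $F^*G'$ takes values in $X$. Applying (6) to the images of a basis of $X$, we may assume that $G'$ takes values in $\mathcal B$. Set
$$G_\epsilon=G'+\epsilon\Phi P_X,\qquad S=G_\epsilon X.$$
On $X$, the map $F^*G_\epsilon=F^*G'+\epsilon I$ is invertible for all small $\epsilon>0$. Therefore $F^*S=X$, which contains the range of $G_\epsilon^*$. Choose a linear $T^*:S\to S$ with $F^*T^*=G_\epsilon^*$ on $S$, and extend it by zero on $S^\perp$. Then $(S,T)$ is a model and $TF=G_\epsilon\to G'$. This proves (2).

**Spectral bounds.** The quantity (8) lies between the maximum and the sum of $\|GQ\|^2$ and $\|P'G\|^2$. Also,
$$\|GQ\|^2=\operatorname{tr}(QK),\qquad \frac{\operatorname{tr}(QCC^\top)}{\sigma_+}\le\|P'G\|^2\le\frac{\operatorname{tr}(QCC^\top)}{\sigma_-}.$$
By Ky Fan's principle, the least trace of a $j$-dimensional compression of a symmetric operator is the sum of its $j$ smallest eigenvalues. Applying this on $D$ gives (3). Both matrices in (3) have column space $V+M$, so both sums vanish exactly when $m\ge m_0$. ∎

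### A.3 Proof of Theorem 2

#### A.3.1 Preliminaries

The moment assumption makes $\|\cdot\|_\rho$ finite on $\mathcal B$. By (7), $\mathcal L_n$ decreases to $\mathcal L_\infty$ for each model. Part (a) now follows from Theorem 1.

If $g\in\mathcal B^k$, then $U\subseteq\mathcal B$. If $f$ is bounded, then $\mathcal L_n$ is $L^2$-continuous in $h$. Replacing $\mathcal B$ by $\mathcal H$ then changes neither $\mathcal L_n^\star$ nor, by (6), the form $v$. We may therefore assume $U\subseteq\mathcal B$ in both cases.

The value $v(\gamma)$ is the squared $\rho$-distance from $\Phi\gamma$ to $\mathcal B\cap\ker F^*$, so $v$ is a quadratic form. Likewise, $v_0(\gamma)=\min\{\|w\|_\rho^2:w\in U,\ F^*w=\gamma\}$ is a quadratic form, and $v_0\ge v$ on $M$. Jensen's inequality gives
$$\|\phi\|_\rho^2\ge\|F^*\phi\|^2+\eta^2\|\phi\|^2. \tag{9}$$
For $\eta>0$, this implies $t=0$ and $v(\gamma)\ge(1+\eta^2/\sigma_+)\|\gamma\|^2$. The last sentence of the theorem follows.

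For every orthonormal basis $(u_j)$ of $U$, we have $\bar g=\sum_j(G^*u_j)u_j$, and so
$$\sum_jv(G^*u_j)=\mathbb E\,v(\bar g). \tag{10}$$
The space $U_1=\{u\in U:G^*u\in M\}$ has dimension $a$. The $\omega_j$ are the eigenvalues of $u\mapsto(v_0-v)(G^*u)$ on $U_1$.

**Signals.** Define $J:U\to FN$ by
$$\langle Ju,F\beta\rangle=\langle u,G\beta\rangle\qquad(\beta\in N). \tag{11}$$
Its kernel is $U_1$, and its positive singular values are $b_1,\dots,b_{r-a}$. Note that $FN\perp U$.

**Carriers.** Equip $U$ with the second inner product $\langle u,u'\rangle_G=\langle G^\dagger u,G^\dagger u'\rangle$. For any operator $A$ on $U$, the value $\|AG\|^2$ is the sum of $\|Az\|^2$ over a $G$-orthonormal basis of $U$.

The space $U_0=U\cap\ker F^*$ equals $G(V\cap\ker C)$. It has a $G$-orthonormal, $\rho$-orthogonal basis $z_1,\dots,z_\nu$ with $\|z_j\|_\rho=\kappa_j$. By (9), the elements of $U$ with zero $\rho$-norm are spanned by $z_1,\dots,z_t$. Let $U_+$ be the $G$-orthogonal complement of that span in $U$. Then $\dim U_+=r-t$, and $\|\cdot\|_\rho$ is a norm on $U_+$.

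**Lemma 2 (Iglesias et al., 2020).** *Let $X=\sum_{j=1}^q\alpha_j\zeta_j^\top$ have singular values $s_1\ge s_2\ge\cdots$, padded with zeros. If $0\le k_1\le\dots\le k_q$, then*
$$\sum_jk_j\|\alpha_j\|\|\zeta_j\|\ge\sum_jk_js_j.$$

*Proof.* The nuclear-norm distance from $X$ to the matrices of rank less than $i$ is $\sum_{j\ge i}s_j$. Hence $\sum_{j\ge i}\|\alpha_j\|\|\zeta_j\|\ge\sum_{j\ge i}s_j$. Multiply by $k_i-k_{i-1}$, with $k_0=0$, and sum over $i$. ∎

#### A.3.2 Lower Bounds

Put $\ell=(2r-m-t)_+$ in both (b) and (c). Consider any models $(S_n,T_n)$, and let $\mathcal E_n$ be their excess (7) at context length $n$. Pass to a subsequence along which the rescaled excess converges to its lower limit. We may assume this limit is finite, so $\mathcal E_n\to0$. Define
$$\Delta_n=(I-P_{S_n})|_U,\qquad Y_n=T_n^*|_U.$$
Lemma 1 gives $T_nF\to G$ and $\|\Delta_nG\|^2\le\|G-T_nF\|^2\le\mathcal E_n$. Consequently,
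$$\|\Delta_n\|^2=O(\mathcal E_n),\qquad F^*Y_n\to G^*|_U,\qquad
\mathcal E_n\ge\|\Delta_nG\|^2+\frac{\|Y_n\|_\rho^2-\|G\|^2-o(1)}n. \tag{12}$$

**The width constraint.** For large $n$, the space $(I-\Delta_n)U_+$ has dimension $r-t$, so its codimension in $S_n$ is at most $m-r+t$. Its preimage under $Y_n:U\to S_n$ therefore has dimension at least $\ell$. There are thus an isometry $R_n:\mathbb R^\ell\to U$ and a linear map $Z_n:\mathbb R^\ell\to U_+$ with
$$Y_nR_n=(I-\Delta_n)Z_n.$$
Along a further subsequence, $R_n$ converges to an isometry $R$. By (12),
$$F^*(I-\Delta_n)Z_n\to G^*R. \tag{13}$$

If $w_n\to w$ in $U_+$, then $(I-\Delta_n)w_n\to w$ in $L^2$. Fatou's lemma gives $\liminf\|(I-\Delta_n)w_n\|_\rho\ge\|w\|_\rho$. Since the $\rho$-unit sphere of $U_+$ is compact,
$$\|(I-\Delta_n)w\|_\rho\ge(1-o(1))\|w\|_\rho\quad\text{uniformly in }w\in U_+. \tag{14}$$

**Part (b).** Here $\mathcal E_n=O(n^{-1/2})$. By (12) and (14), both $n^{1/4}\Delta_n$ and $n^{-1/4}Z_n$ are bounded. The following maps act between fixed finite-dimensional spaces, so along a subsequence
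$$-n^{1/4}P_{FN}\Delta_n\to A,\qquad n^{-1/4}Z_n\to Z.$$
The same two estimates yield
$$\lim\sqrt n\,\mathcal E_n\ge\|AG\|^2+\|Z\|_\rho^2. \tag{15}$$

Multiplying (13) by $n^{-1/4}$ gives $F^*Z=0$. Thus $Z$ takes values in $U_0\cap U_+$, and $Z=\sum_{j=t+1}^{\nu}z_j\zeta_j^\top$ for some $\zeta_j\in\mathbb R^\ell$.

Next, pair (13) with $\beta\in N$. Since $F\beta\perp U$, we obtain $\langle F\beta,AZe\rangle=\langle G\beta,Re\rangle$ for every $e\in\mathbb R^\ell$. By (11),
$$JR=AZ=\sum_{j=t+1}^{\nu}(Az_j)\zeta_j^\top.$$

Let $q=p-t$, so that $\ell=a+q$ and $q\le\nu-t$. The $\ell$ smallest eigenvalues of $J^*J$ are $a$ zeros followed by $b_1^2,\dots,b_q^2$. Cauchy interlacing gives $s_j(JR)\ge b_{q+1-j}$ for $j\le q$. Combining (15) with Lemma 2,
$$\lim\sqrt n\,\mathcal E_n\ge\sum_{j>t}\big(\|Az_j\|^2+\kappa_j^2\|\zeta_j\|^2\big)\ge2\sum_{j>t}\kappa_j\|Az_j\|\|\zeta_j\|\ge2\sum_{j=1}^q\kappa_{t+j}\,b_{q+1-j}.$$
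Because $\kappa_1=\dots=\kappa_t=0$, the last expression is twice the constant in (4).

**Part (c).** Here $\mathcal E_n=O(1/n)$. By (12) and (14), $Z_n$ is bounded, and we may assume $Z_n\to Z$. Equation (13) gives $F^*Z=G^*R$.

Extend the columns of $R_n$ to an orthonormal basis $(u_{j,n})$ of $U$, and pass to a subsequence with $u_{j,n}\to u_j$. For $j\le\ell$, we have $u_j\in U_1$, and (14) gives
$$\liminf\|Y_nu_{j,n}\|_\rho^2\ge v_0(G^*u_j).$$
For $j>\ell$,
$$\|Y_nu_{j,n}\|_\rho^2\ge v(F^*Y_nu_{j,n})\to v(G^*u_j).$$
Sum these bounds, and apply (10), (12) and Ky Fan's principle on $U_1$. This gives
$$\lim n\mathcal E_n\ge\mathbb E\,v(\bar g)-\|G\|^2+\sum_{j\le\ell}\omega_j,$$
which is twice the constant in (5).

#### A.3.3 Upper Bounds

**A common construction.** Suppose we are given:

- an orthonormal basis $u_1,\dots,u_r$ of $U$;
- $G$-orthonormal carriers $z'_1,\dots,z'_{p'}\in U_0$ and amplitudes $\epsilon_1,\dots,\epsilon_{p'}>0$;
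- functions $\phi_j\in\mathcal B$ and $w_j\in U$ with $F^*(w_j+\phi_j)=G^*u_j$, where each $w_j$ is $G$-orthogonal to all the carriers.

Define
$$Lu=u+\sum_{j\le p'}\epsilon_j\langle u,z'_j\rangle_G\,\phi_j,\qquad S=LU+\operatorname{span}\{\phi_j:j>p'\},$$
$$\psi_j=\begin{cases}w_j+\phi_j+z'_j/\epsilon_j,&j\le p',\\ w_j+\phi_j,&j>p'.\end{cases}$$
Since $Lw_j=w_j$ and $Lz_j'=z_j'+\epsilon_j\phi_j$, every $\psi_j$ lies in $S$. Also $F^*\psi_j=G^*u_j$. The operator $T=\sum_j\langle\psi_j,\cdot\rangle Lu_j$ therefore satisfies $T=P_STP_S$ and $TF=LG$. It follows that
$$\|G-TF\|^2=\sum_{j\le p'}\epsilon_j^2\|\phi_j\|^2,\qquad \|T^*\|_\rho^2\le\|L\|_{\rm op}^2\sum_j\|\psi_j\|_\rho^2. \tag{16}$$
Moreover, $\dim S\le r+\#\{j>p':\phi_j\ne0\}$, and $\|L\|_{\rm op}\to1$ as the amplitudes tend to zero.

**Part (b).** Choose the $u_j$ to be right singular vectors of $J$, with $\|Ju_j\|=b_j$ for $j\le r-a$ and $Ju_j=0$ otherwise. Take $p'=p\le\nu$ and $z'_j=z_{p+1-j}$.

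For $j\le r-a$, use (6) to choose $\phi_j\in\mathcal B$ close to $Ju_j$ with $F^*\phi_j=F^*Ju_j$. Set the other $\phi_j$ to zero. By (11), $G^*u_j-F^*\phi_j\in D$ is orthogonal to $N$, so it lies in $M$. It thus equals $F^*w_j$ for some $w_j\in U$ that is $G$-orthogonal to $U_0$.

The width is at most $r+(r-a-p)=m$. With $\epsilon_j=\tau_jn^{-1/4}$, equations (7) and (16) give
$$\limsup\sqrt n\,\mathcal E_n\le\sum_{j\le p}\big(\tau_j^2\|\phi_j\|^2+\kappa_{p+1-j}^2/\tau_j^2\big).$$
Taking the infimum over $\tau_j>0$ and letting $\phi_j\to Ju_j$ gives twice the constant in (4).

**Part (c).** Now $\ell\le a$. Choose the last $\ell$ basis vectors $u_j\in U_1$ to be eigenvectors for $\omega_1,\dots,\omega_\ell$. For these indices, take $\phi_j=0$ and let $w_j$ attain $v_0(G^*u_j)$. We may take $w_j\in U_+$, because subtracting a combination of $z_1,\dots,z_t$ changes neither $F^*w_j$ nor $\|w_j\|_\rho$.

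For the other indices, take $w_j=0$ and let $\phi_j$ attain $v(G^*u_j)$ to within $\delta$. Use $p'=\min(t,r-\ell)$ carriers $z'_j=z_j$, all of zero $\rho$-norm, with $\epsilon_j=1/n$.

The width is at most $r+(r-\ell-t)_+\le m$. Equations (7), (10) and (16) give
$$\limsup n\mathcal E_n\le\mathbb E\,v(\bar g)-\|G\|^2+\sum_{j\le\ell}\omega_j+r\delta.$$
Letting $\delta\to0$ completes the proof. ∎

### A.4 Proof of Theorem 3

#### A.4.1 Directions Hidden from a Gram Decoder

Since $f\in\mathcal B^k$, it takes values in $D$ and $F\beta=\beta^\top f$. The component of $\beta$ orthogonal to $D$ is centered and independent of the data and of $P_D\beta$. It contributes exactly $\mathcal L_{\rm irr}$ to the risk. We may thus take $\beta$ standard Gaussian on $D$ and study
$$\mathcal E=\mathbb E\|G\beta-\widehat u\|^2,$$
which is twice the excess risk. Here $\widehat u\in S$ is the predicted function. Implied constants below depend only on $f,g,\mathbb P,\eta$.

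Put $\iota\phi=n^{-1/2}(\phi(x_i))_{i\le n}$, $\widehat F=\iota F$ and $\mathbf y=n^{-1/2}(y_i)_{i\le n}$. Given the inputs, $\mathbf y$ is centered Gaussian with covariance
$$\Omega=\widehat F\widehat F^*+\frac{\eta^2}nI,$$
and $\widehat u$ depends only on $P_{\iota S}\mathbf y$ and $\|\mathbf y\|$.

**Lemma 3 (Hidden directions).** *Fix inputs for which $\|\widehat F\beta\|\asymp\|\beta\|$ on $D$. Let $N_*\subseteq D$ be a line or a plane with*
$$\|G|_{N_*}\|_{\rm op}\gtrsim1,\qquad\|P_{\iota S}\widehat F|_{N_*}\|_{\rm op}\le\alpha.$$
*Put $\Lambda=1+n\alpha^2$. If $\alpha$ and $1/n$ are sufficiently small, the conditional mean squared error of $\widehat u$ is $\gtrsim\Lambda^{-3/2}$ for a line and $\gtrsim\Lambda^{-1}$ for a plane.*

*Proof.* Let $\mathcal P=(I-P_{\iota S})\widehat FN_*$. For $b\in N_*$ and $w=(I-P_{\iota S})\widehat Fb$, we have $\|w\|\asymp\|b\|$. Thus $\dim\mathcal P=\dim N_*$. Since $\mathcal P\perp\iota S$, applying an orthogonal map to the $\mathcal P$-component of $\mathbf y$ does not change $\widehat u$.

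The posterior mean of $G\beta$ given all of $\mathbf y$ is $\Theta\mathbf y$, where
$$\Theta=G\big(\widehat F^*\widehat F+\tfrac{\eta^2}nI\big)^{-1}\widehat F^*.$$
The conditional error is therefore at least $\mathbb E\|\Theta\mathbf y-\widehat u\|^2$. For $w$ as above, $\Theta w=Gb+O(\alpha+1/n)\|b\|$. Hence $\|\Theta|_{\mathcal P}\|_{\rm op}\gtrsim1$.

We next split off an independent Gaussian on $\mathcal P$. For the same $w$,
$$w^\top\Omega^{-1}w=\min_{b'\in D}\Big(\|b'\|^2+\frac n{\eta^2}\|w-\widehat Fb'\|^2\Big)\lesssim\Lambda\|w\|^2,$$
by taking $b'=b$. This implies $\Omega\succeq2s^2P_{\mathcal P}$ for some $s\asymp\Lambda^{-1/2}$. We can thus realize
$$\mathbf y=\mathbf y'+s\chi,$$
where $\chi$ is standard Gaussian on $\mathcal P$, and $\mathbf y'$ is an independent centered Gaussian with covariance between $\Omega/2$ and $\Omega$.

The identity $\langle\widehat F^*w,b\rangle=\|w\|^2$ gives $\|\widehat F^*w\|\gtrsim\|w\|$. Therefore the covariance of $\mu=P_{\mathcal P}\mathbf y'$ is bounded above and below by positive constants on $\mathcal P$.

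*Plane.* Let $e\in\mathcal P$ be a unit vector perpendicular to $\mu$. Given $\mathbf y'$, reversing the sign of $\langle\chi,e\rangle$ preserves both the law of $\chi$ and the value of $\widehat u$. It moves $\Theta\mathbf y$ by $2s\langle\chi,e\rangle\Theta e$ up to sign. Averaging the two squared errors gives the lower bound $s^2\,\mathbb E\|\Theta e\|^2$. The direction of $\mu$ has density bounded below on the circle, so this is $\gtrsim s^2$.

*Line.* The event $|\mu|\le s$ has probability $\gtrsim s$. Given $\mathbf y'$ in this event, $P_{\mathcal P}\mathbf y=\mu+s\chi$ has density $\gtrsim1/s$ on $[-s,s]$. The values $w$ and $-w$ give the same $\widehat u$, while their values of $\Theta\mathbf y$ are $\gtrsim|w|$ apart. The error given such $\mathbf y'$ is $\gtrsim s^2$, so the total is $\gtrsim s^3$. ∎

#### A.4.2 Lower Bounds

Put $\delta=n^{-1/2}+\sqrt{\mathcal E}$. We may assume $\delta$ is below a small constant, since otherwise every claimed lower bound holds for large $n$. For $\Delta=(I-P_S)|_U$,
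$$\mathbb E\|\iota\Delta\|^2=\|\Delta\|^2\lesssim\|\Delta G\|^2\le\mathcal E.$$
By Markov's and Chebyshev's inequalities, there is an event of probability at least $1/2$ with two properties. First, $\|\iota\Delta\|\lesssim\delta$. Second, $\iota$ preserves inner products of unit vectors in $U+FD$ up to $O(n^{-1/2})$. On this event, for all $\beta\in D$ and $u\in U$,
$$\|\widehat F\beta\|\asymp\|\beta\|,\qquad\|\iota P_Su\|\asymp\|u\|,\qquad
\big|\langle\widehat F\beta,\iota P_Su\rangle-\langle F\beta,u\rangle\big|\lesssim\delta\|\beta\|\|u\|. \tag{17}$$
We bound the conditional error on this event.

**Every width.** Given all the data, $\beta$ has posterior covariance $(I+n\widehat F^*\widehat F/\eta^2)^{-1}$. Its eigenvalues are $\gtrsim1/n$, so $\mathcal E\gtrsim1/n$.

**Widths $m<m_0$.** The form $\|G\beta\|^2+\|P_UF\beta\|^2$ has kernel $D\cap(V+M)^\perp$, and hence rank $m_0$. The space $\{\beta\in D:\widehat F\beta\perp\iota S\}$ has codimension at most $m$. It therefore contains a unit vector $\beta$ on which the form is $\gtrsim1$. By (17), $\|P_UF\beta\|\lesssim\delta$, so $\|G\beta\|\gtrsim1$. Lemma 3 with $\alpha=0$ gives $\mathcal E\gtrsim1$.

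**Widths $m_0\le m<m_1$.** Let $E$ be the orthogonal complement of $\iota P_SU$ in $\iota S$. By (17), $\dim E\le m-r$. Define
$$N'=\{\beta\in N:\widehat F\beta\perp E\}.$$
Since $FN\perp U$, (17) gives $\|P_{\iota S}\widehat F|_{N'}\|_{\rm op}\lesssim\delta$.

The map $G|_N$ has rank $r-a>m-r$, and $N'$ has codimension at most $m-r$ in $N$. Hence $\|G|_{N'}\|_{\rm op}$ is at least the smallest positive singular value of $G|_N$. Finally,
$$\dim N'\ge\dim D-\dim M-(m-r)=(\dim D-m_0)+(m_1-m).$$
The right side is $1$ in the exceptional case and at least $2$ otherwise.

Apply Lemma 3 to a line or plane in $N'$ containing a top singular vector of $G|_{N'}$. In the exceptional case it gives $\mathcal E\gtrsim(1+n\mathcal E)^{-3/2}$, so $\mathcal E\gtrsim n^{-3/5}$. Otherwise it gives $\mathcal E\gtrsim(1+n\mathcal E)^{-1}$, so $\mathcal E\gtrsim n^{-1/2}$.

#### A.4.3 Upper Bounds

One attention layer is a Gram decoder, so Theorem 2 covers every case except $m=m_1-1\ge m_0=\dim D$. For that case, use the space $S$ and the map $L$ from part (b) of Appendix A.3.3, with $p=1$ and amplitude $\epsilon\le1$.

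The space $S$ contains $\phi_1+z_1/\epsilon$ and the fixed subspace
$$S'=\{u\in U:\langle u,z_1\rangle_G=0\}+\operatorname{span}\{\phi_2,\dots,\phi_{r-a}\}.$$
We have $\dim F^*S'\le\dim M+r-a-1=m_0-1$ and $F^*S'+\mathbb R F^*\phi_1=V+M=D$. Thus $F^*S'$ is a hyperplane in $D$.

Choose a $\Sigma^\dagger$-orthonormal basis $(\gamma_j)$ of $D$ with $\gamma_j\in F^*S'$ for $j\ge2$. Put $\theta_j=\gamma_j^\top\beta$. Then $\Sigma=\sum_j\gamma_j\gamma_j^\top$, so $\mathbb E[y_i^2\mid\beta]=\eta^2+\sum_j\theta_j^2$.

Choose $\varphi_j\in S$ with $F^*\varphi_j=\gamma_j$. For $j\ge2$, take $\varphi_j$ to be a fixed element of $S'$. Take $\varphi_1$ to be a fixed element of $S'$ plus a fixed multiple of $\phi_1+z_1/\epsilon$. The statistics
$$\widehat\theta_j=\frac1n\sum_i y_i\varphi_j(x_i),\qquad
\widehat\tau=\frac1n\sum_i y_i^2-\eta^2-\sum_{j\ge2}\widehat\theta_j^{\,2},\qquad
\widetilde\theta_1=\operatorname{sign}(\widehat\theta_1)\sqrt{\widehat\tau_+}$$
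are functions of $\widehat\Gamma$, where $\operatorname{sign}(0)=1$.

Let $B(\beta)$ denote a polynomial in $\|\beta\|$, independent of $n$ and $\epsilon$, that may change between lines. The eighth-moment assumption and the fourth-moment bound for sample means give, conditionally on $\beta$,
$$\mathbb E(\widehat\theta_j-\theta_j)^4\le\frac{B(\beta)}{n^2}\ \ (j\ge2),\qquad
\mathbb E(\widehat\theta_1-\theta_1)^4\le\frac{B(\beta)}{(n\epsilon^2)^2},\qquad
\mathbb E(\widehat\tau-\theta_1^2)^2\le\frac{B(\beta)}n.$$
The magnitude error obeys
$$\big(\sqrt{\widehat\tau_+}-|\theta_1|\big)^2\le\min\Big\{|\widehat\tau-\theta_1^2|,\ \frac{(\widehat\tau-\theta_1^2)^2}{\theta_1^2}\Big\}.$$
A wrong sign adds at most $2|\theta_1|$ to the absolute error and requires $|\widehat\theta_1-\theta_1|\ge|\theta_1|$. Markov's inequality therefore gives
$$\mathbb E\big[(\widetilde\theta_1-\theta_1)^2\mid\beta\big]\le B(\beta)\Big(\min\Big\{\frac1{\sqrt n},\frac1{n\theta_1^2}\Big\}+\min\Big\{\theta_1^2,\frac1{(n\epsilon^2)^2\theta_1^2}\Big\}\Big).$$
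Under Gaussian measure weighted by $B(\beta)$, the variable $\theta_1$ has bounded density. Integrating gives the bound $O\big(n^{-3/4}+(n\epsilon^2)^{-3/2}\big)$.

Let $\widehat\beta\in D$ solve $\gamma_1^\top\widehat\beta=\widetilde\theta_1$ and $\gamma_j^\top\widehat\beta=\widehat\theta_j$ for $j\ge2$. Predict $\widehat u=LG\widehat\beta\in S$. Then
$$\mathcal E\lesssim\epsilon^2+n^{-3/4}+(n\epsilon^2)^{-3/2}.$$
Taking $\epsilon^2=n^{-3/5}$ gives $\mathcal E\lesssim n^{-3/5}$. ∎
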